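\documentclass[a4paper, oneside, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\title[A short proof of the discrepancy bound]{A short proof of the discrepancy bound for tables of asymmetric numeral systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steiner, De Vita, and Bezati described a class of algorithms for filling the tables of asymmetric numeral systems. For any positive probability measure on a finite alphabet, these algorithms never get stuck and keep the discrepancy at most one. We give a short proof of this theorem for the whole class. It rests on one inequality: if the look-ahead criterion forbids some symbols, then these are collectively over-represented, so a permitted symbol is under-represented. Neither earliest-deadline-first scheduling nor a matching theorem is needed. A variant of the argument recovers Meijer's bound $1-\frac{1}{2d-2}$ for $d\ge2$ symbols and its weighted form due to Liu and Reis.
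\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Duda's asymmetric numeral systems \cite{Dud09,Dud13} compress a message by storing it in one integer, which is multiplied by roughly $1/p$ whenever a symbol of probability $p$ is appended. How accurately this happens depends on how evenly the symbols are spread over a table.

Throughout, $\cS$ is a non-empty finite set and $f$ is an everywhere positive probability measure on $\cS$, with possibly irrational values. An \emph{allocation} is a map $A:\Z_{\ge0}\to\cS$. We write $n(s,N)$ for the number of copies of $s$ among $A[0],\dots,A[N-1]$. Ideally, the $k$-th copy of $s$ has an index $N_s-1$ with $N_s$ close to $k/f(s)$. Duda \cite{Dud13} achieved an error of at most $\frac12(1/f(s)+1/\min_t f(t))$. Steiner--De Vita--Bezati \cite{SDB25} removed the dependence on the rarest symbol for a whole class of allocations, which we call \emph{admissible} and define in \S\ref{sec:class}.

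The purpose of this paper is to give a simpler proof of their result.

\begin{theorem}[{\cite[Theorem 1.1]{SDB25}}]\label{thm:position}
In an admissible allocation, the index $N_s-1$ of the $k$-th copy of a symbol $s$ satisfies
\[
\left|N_s-\frac{k}{f(s)}\right|\le\frac1{f(s)}.
\]
\end{theorem}

Two further theorems of \cite{SDB25} bound the entropy loss of the encoder and the Kullback--Leibler divergence of the observed frequencies. For completeness, we derive both with explicit constants in Proposition~\ref{prop:entropy} and Corollary~\ref{cor:KL}. The latter assumes that every symbol has already appeared, since the divergence is infinite otherwise.

\subsection{Class of algorithms}\label{sec:class}

Suppose that $A[0],\dots,A[N-1]$ have been chosen. A symbol $t$ is \emph{admissible at step $N$} if it meets the two criteria of \cite[Theorem 1.4]{SDB25}:
\begin{enumerate}[label=(\roman*)]
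\item\label{crit:one} $n(t,N)=\fl{f(t)N}$ or $\fl{f(t)(N+1)}=\fl{f(t)N}+1$;
\item\label{crit:two} for every integer $M$ with $N<M<\min\{K\in\Z_{\ge0}\mid\fl{f(t)K}\ge n(t,N)+1\}$,
\begin{equation}\label{eq:lookahead}
\sum_{s\in\cS}\max\{0,\fl{f(s)M}-n(s,N)\}<M-N.
\end{equation}
\end{enumerate}
An allocation, or an initial segment of one, is \emph{admissible} if each entry is admissible at its step. The main theorem, which contains Theorem~\ref{thm:position}, reads as follows.

\begin{theorem}[{\cite[Theorems 1.4 and 3.2]{SDB25}}]\label{thm:main}
Let $N\ge0$ and let $A[0],\dots,A[N-1]$ be admissible. Then some symbol is admissible at step $N$, and
\begin{equation}\label{eq:main}
\fl{f(s)N}\le n(s,N)\le\fl{f(s)N}+1,\quad\forall s\in\cS.
\end{equation}
In particular, admissible allocations exist, and each of them satisfies
\begin{equation}\label{eq:disc}
|f(s)N-n(s,N)|\le1,\quad\forall s\in\cS,\ \forall N\in\Z_{\ge0}.
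\end{equation}
\end{theorem}

The existence of a sequence with \eqref{eq:disc} is much older than its use in coding. It is due to Tijdeman \cite{Tij73}, and Meijer \cite{Mei73} lowered the constant to $1-\frac1{2d-2}$ for $d\ge2$ symbols. In apportionment theory, such a sequence is produced by the quota method of Balinski--Young \cite{BY75}. Still \cite{Sti79} and Balinski--Young \cite{BY79} went on to characterise all house-monotone methods that satisfy quota. Their recursive descriptions are close precursors of Theorem~\ref{thm:main}, with $\lceil f(s)N\rceil$ as the upper bound.

The proofs known to us take one of two routes. The first appeals to Hall's theorem or to the integrality of matchings or flows \cite{Tij73,HP10,GPP22,CCSTV24}. The second restricts attention to the symbols which are not over-represented, picks the one with the earliest deadline, and verifies that no deadline is missed \cite{BY75,Tij80,AHMP09,SDB25,LR26}. The simplest self-contained version we know is that of Angel--Holroyd--Martin--Propp \cite{AHMP09}.

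We impose the two requirements in the opposite order. We first discard the symbols that fail \ref{crit:two}. Their total count exceeds their total share, so one of the remaining symbols is below its share, and that symbol satisfies \ref{crit:one}. No scheduling rule has to be designed or verified.

\subsection{Overview}
Section~\ref{sec:ans} recalls the encoder and explains what \eqref{eq:disc} implies for it. The proof of Theorems~\ref{thm:position} and~\ref{thm:main} is in \S\ref{sec:disc} and does not depend on \S\ref{sec:ans}. In \S\ref{sec:alg}, we extract an algorithm and adapt the argument to Meijer's constant. Finally, \S\ref{sec:discussion} compares the proof with earlier ones.

\section{Asymmetric numeral systems}\label{sec:ans}

Let $A$ be an allocation in which every symbol occurs infinitely often. To append a symbol $s$ to the state $\ell$, the encoder passes to the index of the $(\ell+1)$-th copy of $s$ in $A$. A state $\ell\ge1$ occupies $\lceil\log_2(\ell+1)\rceil$ bits. Let $\mathrm{EB}(m,\ell)$ be the expected number of additional bits per symbol when $m$ independent symbols of law $f$ are appended to $\ell$. Put
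\[
H=-\sum_{s\in\cS}f(s)\log_2f(s),\qquad \rho=1-\sum_{s\in\cS}f(s)^2.
\]
Together with Theorem~\ref{thm:main}, the next statement gives \cite[Theorem 1.3]{SDB25}.

\begin{proposition}\label{prop:entropy}
If $A$ satisfies \eqref{eq:disc} and $m,\ell\ge1$, then, reading $4/0$ as $\infty$,
\[
|\mathrm{EB}(m,\ell)-H|\le\frac1m+\frac{2\min\{m,4/\rho\}}{m(\ell+1)}.
\]
\end{proposition}

\begin{proof}
Let $y_i-1$ be the state after appending $s_1,\dots,s_i$. Then $y_i$ is the length of the shortest initial segment of $A$ with $y_{i-1}$ copies of $s_i$. Hence $y_i\ge y_{i-1}\ge2$ and $|f(s_i)y_i-y_{i-1}|\le1$, which gives
\begin{equation}\label{eq:onestep}
\bigl|\log_2(y_i/y_{i-1})+\log_2f(s_i)\bigr|\le2/y_{i-1}.
\end{equation}
At most one symbol has $y$ copies among the first $2y-1$ entries. Given the past, we therefore have $y_i\ge2y_{i-1}$ with probability at least $1-\max f\ge\rho/2$. It follows that $\mathbb{E}[1/y_i]\le(1-\rho/4)^i/(\ell+1)$. Now sum \eqref{eq:onestep} over $i=1,\dots,m$ and take expectations. Rounding up $\log_2y_m$ and $\log_2y_0$ changes their difference by less than one.
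\end{proof}

\section{Discrepancy}\label{sec:disc}

Define the \emph{discrepancy} and the \emph{load} by
\[
D(s,N)=f(s)N-n(s,N),\qquad
L(N,M)=\sum_{s\in\cS}\max\{n(s,N),\fl{f(s)M}\}.
\]
The discrepancies at any step sum to zero. The load counts the cells needed to keep the first $N$ entries and give every symbol at least $\fl{f(s)M}$ copies. Call $t$ \emph{blocked} at step $N$ if there is an integer $M>N$ with
\begin{equation}\label{eq:blocked}
L(N,M)\ge M\quad\text{and}\quad n(t,N)\ge\fl{f(t)M},
\end{equation}
and \emph{free} otherwise. Adding $N=\sum_sn(s,N)$ to both sides turns \eqref{eq:lookahead} into $L(N,M)<M$. Thus criterion \ref{crit:two} says exactly that $t$ is free.

\begin{proposition}\label{prop:free}
After any $N$ entries, some free symbol $t$ has $D(t,N)\ge0$.
\end{proposition}

\begin{proof}
As the discrepancies sum to zero, it suffices to show that the set $\cB$ of blocked symbols, if non-empty, has negative total discrepancy. Take the least $M>N$ with $L(N,M)\ge M$. Since $\fl{f(s)M}$ is non-decreasing in $M$, we have $\cB=\{s\mid n(s,N)\ge\fl{f(s)M}\}$. Hence
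\begin{equation}\label{eq:key}
\sum_{s\in\cB}n(s,N)=L(N,M)-\sum_{s\notin\cB}\fl{f(s)M}
\ \ge\ M\sum_{s\in\cB}f(s)\ >\ N\sum_{s\in\cB}f(s),
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $M\ge N$. The integer $L(\cdot,M)$ starts at $\sum_s\fl{f(s)M}\le M$. At a step $K<N$ with $t=A[K]$, it rises by one if $n(t,K)\ge\fl{f(t)M}$ and is unchanged otherwise. As $t$ is free, it can rise only from a value below $M$. Therefore
\begin{equation}\label{eq:load}
L(N,M)\le M.
\end{equation}
For $M=N$, this reads $\sum_s\max\{n(s,N),\fl{f(s)N}\}\le\sum_sn(s,N)$, which forces the lower bound in \eqref{eq:main}.

The upper bound holds at the start and survives each step by \ref{crit:one}: for the chosen symbol, either it had a slack of one, or both of its sides rise by one.

Lastly, the free symbol $t$ of Proposition~\ref{prop:free} has $\fl{f(t)N}\le n(t,N)\le f(t)N$. So $n(t,N)=\fl{f(t)N}$, and $t$ is admissible.
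\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:position}]
Insert $n(s,N_s)=k$ into \eqref{eq:disc} and divide by $f(s)$.
\end{proof}

\begin{remark}
In \cite[Theorem 3.2]{SDB25}, the next symbol is drawn from a set $\mathcal{T}(N)$. In our notation, $t\in\mathcal{T}(N)$ means that $t$ satisfies \ref{crit:one} and that putting $A[N]=t$ gives $L(N+1,M)\le M$ for all $M>N$. Such a $t$ is free, because \eqref{eq:blocked} would give $L(N+1,M)>M$. Conversely, after an admissible segment, every admissible $t$ lies in $\mathcal{T}(N)$ by \eqref{eq:load} for $N+1$. Both formulations thus allow the same choices at every step, and Theorem~\ref{thm:main} covers both.
\end{remark}

\begin{remark}
The blocked symbols need not be over-represented individually. Take symbols $\mathrm{r},\mathrm{b},\mathrm{g},\mathrm{y}$ with probabilities $\frac6{15},\frac4{15},\frac3{15},\frac2{15}$, as in \cite[Table 1.1]{SDB25}, and begin with $\mathrm{y},\mathrm{g}$. Then $L(2,3)=3$ and $\cB=\{\mathrm{b},\mathrm{g},\mathrm{y}\}$. The total discrepancy of $\cB$ is $-\frac45$, although $D(\mathrm{b},2)=\frac8{15}$.
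\end{remark}

\begin{corollary}[{cf.\ \cite[Theorem 1.2]{SDB25}}]\label{cor:KL}
If every symbol occurs among the first $N$ entries of an admissible allocation, then, with natural logarithms,
\[
D_{\rm KL}\bigl(f\,\|\,\tfrac1Nn(\cdot,N)\bigr)\le\frac1{2N^2}\sum_{s\in\cS}\frac1{f(s)}+\frac1{N^3}\sum_{s\in\cS}\frac1{f(s)^2}.
\]
\end{corollary}

\begin{proof}
We expand the logarithm as in \cite{SDB25}. Write $n(s,N)=(1+u_s)f(s)N$. Then $\sum_sf(s)u_s=0$ and $|u_s|\le1/(f(s)N)$. Moreover $u_s>-\frac12$, since $f(s)N<n(s,N)+1\le2n(s,N)$. The divergence equals $-\sum_sf(s)\log(1+u_s)$, and $-\log(1+u)\le-u+\frac12u^2+|u|^3$ for $u\ge-\frac12$.
\end{proof}

\section{Algorithms}\label{sec:alg}

The proof suggests the following rule: \emph{at each step, allocate a free symbol of largest discrepancy}. By Proposition~\ref{prop:free} and the last paragraph of the proof of Theorem~\ref{thm:main}, the result is admissible, although criterion \ref{crit:one} is never tested.

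Suppose that $Q$ is a positive integer with $Qf(s)\in\Z$ for all $s$. For $N<Q$ we have $L(N,Q)\ge Q$, so only $M\le Q$ needs to be examined to find the blocked symbols. The lower bound in \eqref{eq:main} forces $n(s,Q)=Qf(s)$. Hence the first $Q$ entries form a table whose periodic extension satisfies \eqref{eq:disc}.

With a different load, the same argument gives a better constant, even for varying probabilities and weighted cells. The following statement is the discrepancy bound of Liu--Reis \cite[Theorem 1]{LR26}. They also obtain a linear running time, which we do not address. The case $F(s,N)=f(s)N$ gives Meijer's constant for tables.

\begin{proposition}\label{prop:sharp}
Let $d=|\cS|\ge2$ and $\eps=\frac1{2d-2}$. For $s\in\cS$, let $F(s,\cdot):\Z_{\ge0}\to\mathbb{R}$ be non-decreasing with $F(s,0)=0$. Assume that $w_N=\sum_s(F(s,N+1)-F(s,N))\le1$ for all $N$. Then there is an allocation $A$ whose weighted counts $W(s,N)=\sum_{K<N,\,A[K]=s}w_K$ satisfy
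\[
|F(s,N)-W(s,N)|\le1-\eps,\quad\forall s\in\cS,\ \forall N\in\Z_{\ge0}.
\]
\end{proposition}

\begin{proof}
At step $N$, call $s$ \emph{short for $M$} if $W(s,N)-F(s,M)<\eps-1$, and put
\[
L'(N,M)=\sum_{s\text{ short}}\eps+\sum_{s\text{ not short}}\bigl(W(s,N)-F(s,M)\bigr).
\]
Now call $s$ blocked if there is an $M>N$ with $L'(N,M)+w_N>1$ for which $s$ is not short, and free otherwise. Let $A[N]$ be a free symbol maximising $g(s)=F(s,N+1)-W(s,N)$. Note that $\sum_sg(s)=w_N$.

We claim that some free $t$ has $g(t)-w_N\ge\eps-1$. If nothing is blocked, take $t$ with $g(t)\ge w_N/d$ and use $w_N\le1$ and $1/d\ge\eps$. Otherwise, take the least $M>N$ with $L'(N,M)+w_N>1$. The set $\cU$ of free symbols consists of those short for $M$, so
\[
1<L'(N,M)+w_N\le\eps|\cU|-\sum_{s\notin\cU}g(s)+w_N=\sum_{s\in\cU}(\eps+g(s)).
\]
As $|\cU|\le d-1=1/(2\eps)$, some $t\in\cU$ has $g(t)>\eps$, and the claim follows. Thus $A$ is well-defined. Moreover $F-W\ge\eps-1$ at all times, since $F-W$ can decrease only for the chosen symbol, whose new value is $g(A[N])-w_N$.

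For the other bound, fix $M$. We have $L'(0,M)\le d\eps\le1$. At a step $N<M$, allocating a short symbol does not raise $L'(\cdot,M)$, as $w_N\le1$. Allocating any other free symbol raises it by $w_N$, to a value of at most $1$. Using $\sum_s(W(s,M)-F(s,M))=0$, we conclude that
\[
1\ge L'(M,M)=\sum_{s\text{ short}}\bigl(\eps+F(s,M)-W(s,M)\bigr).
\]
Every term on the right exceeds $1$, so no symbol is short for $M$ at step $M$.
\end{proof}

Without the blocking, maximising $g$ with unit weights is the greedy rule studied by Coppersmith et al.\ \cite{CNPTW11}. Its discrepancy can come arbitrarily close to $\frac12+\dots+\frac1d$, even for fixed probabilities \cite[Theorem A]{CJO26}. The blocking can therefore not be omitted in general.

\section{Discussion}\label{sec:discussion}

The criteria and the discrepancy bounds above belong to the authors cited. So does the invariant \eqref{eq:load}: after subtracting $N$, it is the bound on outstanding demand in \cite{AHMP09} and \cite[(3.8)]{SDB25}. Our contribution is the proof that a choice is always available, namely \eqref{eq:key}, and its adaptation in Proposition~\ref{prop:sharp}.

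The proof in \cite{SDB25} carries four statements through a joint induction. It selects an earliest-deadline symbol, shows by contradiction that its deadline is no later than the first $M$ at which the invariant is tight, and then checks the invariant on either side of that deadline. In \S\ref{sec:disc}, all of this is replaced by Proposition~\ref{prop:free}, which assumes nothing about the earlier entries and so needs no induction.

The proof in \cite{AHMP09} is already short, and the saving over it is smaller. It introduces candidates and their deadlines, fixes the earliest-deadline rule, and bounds the demand of each non-candidate by its share of the remaining interval. As written, it treats that one rule. The same interval estimate appears in \cite[(3.17)]{SDB25}, and it is the nearest relative of \eqref{eq:key}. We sum over the complementary set of symbols instead, where the load is simply the current count. The estimate then reduces to $\fl{x}\le x$, the priority rule disappears, and every algorithm in the class is handled at once. In the weighted setting, the same change replaces the five claims about a specially chosen past interval in \cite[Lemma 8]{LR26}.

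This detailed comparison is limited to \cite{AHMP09,SDB25,LR26}. We have not checked the proofs in the older apportionment papers \cite{BY79,Sti79}, and an observation as elementary as \eqref{eq:key} may have a counterpart there.

\end{document}
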